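\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oa}[1]{\overrightarrow{#1}}
\newcommand{\ql}[2]{\big\langle \oa{#1},\oa{#2}\big\rangle}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Rm}{Rm}

\title{Geodesically Convex Functions Are Quasilinear in a Larger Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

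\begin{document}
\maketitle

\begin{abstract}
Shu, Jiang, Shi and Wang brought the quasilinearized inner product of Berg and Nikolaev into geodesically convex optimization in order to dispense with lower curvature bounds. In such a theory, the role of linear functions is played by quasilinear functions and by their limits, the Busemann functions. On a fixed manifold these are very special functions.

We show that they become universal once the manifold may be enlarged. A function on a Hadamard manifold $\M$ is the restriction of a Busemann function of some Hadamard space containing $\M$ if and only if it is convex and $1$-Lipschitz. We also characterize the restrictions of distance functions and of quasilinear functions. For a smooth function with positive definite Hessian and Lipschitz constant below $1$, the larger space can be a Hadamard manifold containing $\M$ as a totally geodesic hypersurface. Consequently, no function class that contains the scaled Busemann functions and is stable under restriction has curvature-free polynomial first-order complexity. Moreover, every Lipschitz strongly convex finite sum on a compact domain is a Karcher mean problem.
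\end{abstract}

\section{Introduction}

Many problems in statistics, machine learning and invariant theory take the form
\begin{equation}
\min_{x\in\M} f(x),
\end{equation}
where $(\M,g)$ is a Hadamard manifold and $f$ is geodesically convex ($g$-convex). Euclidean convex optimization rests on linear functions, which supply its lower models, dual variables and standard forms. A curved manifold typically has no nonconstant affine function. The usual substitute $x\mapsto\langle v,\Exp_y^{-1}x\rangle_y$ brings a lower curvature bound into the analysis \cite{ZS}.

To avoid this bound, Shu, Jiang, Shi and Wang \cite{SJSW} work with the quasilinearized inner product of Berg and Nikolaev \cite{BN}, which is defined through distances alone. They connect it with convexity as follows.

\begin{proposition}[Shu et al.\ \cite{SJSW}]\label{prop:source}
Let $f$ be differentiable and $g$-convex on $\M$, let $y\in\M$, and put $z=\Exp_y(\grad f(y))$. Then
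\begin{equation}\label{eq:qconvex}
f(x)\ge f(y)+\ql{yz}{yx},\qquad x\in\M .
\end{equation}
\end{proposition}

The right-hand side of \eqref{eq:qconvex} is a \emph{quasilinear} function of $x$. Normalized limits of such functions are the \emph{Busemann functions}. Both have a clear advantage.
\begin{itemize}
\item They underlie two families of curvature-free guarantees: those for proximal methods \cite{Bacak,SJSW}, and those for horospherically convex ($h$-convex) functions, which are supported at every point by a scaled Busemann function \cite{CK,GLLN}.
\end{itemize}
As long as one stays inside $\M$, both are also limited.
\begin{itemize}
\item The minorant in \eqref{eq:qconvex} is in general not convex. Busemann functions are convex, but they are too few to support all convex functions.
\end{itemize}

\begin{example}\label{ex:line}
Let $f$ be the distance to a geodesic line $\ell$ in the hyperbolic plane. Every Busemann function of the plane is unbounded above on $\ell$, whereas $f$ vanishes there. So no positive multiple of a Busemann function lies below $f$, whatever constant is added to it.
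\end{example}

However, an argument that uses only distances and nonpositive curvature is valid in every Hadamard space containing $\M$. It may therefore use points outside $\M$. The true reach of quasilinearization depends on the answer to the following question.

\begin{quote}
\textit{Which functions on $\M$ are restrictions of quasilinear functions, or of Busemann functions, of a larger Hadamard space?} \textbf{(Q)}
\end{quote}

Passing from a Euclidean space to a larger Euclidean space creates no new linear functions, so one might expect a small class. We show that convexity and a Lipschitz bound always suffice. Table~\ref{tab} compares this with earlier representations.

On representation, we prove the following.
\begin{itemize}
\item We answer \textbf{(Q)} by necessary and sufficient conditions (Theorem~\ref{thm:main}). Every convex $1$-Lipschitz function is the restriction of a single Busemann function. On a compact convex set, every Lipschitz convex function satisfies the \emph{identity} $f(x)=f(y)+\ql{aa'}{yx}$ for two fixed points $a,a'$ of a larger space.
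\item For smooth $f$ with positive definite Hessian and Lipschitz constant below $1$, the Busemann representation holds exactly, on all of $\M$, in a smooth Hadamard manifold with one more dimension (Theorem~\ref{thm:smooth}). Problem (1) then has a standard form: minimize a Busemann function over a totally geodesic hypersurface.
\end{itemize}
For optimization, this has three consequences.
\begin{itemize}
\item Criscitiello and Kim \cite{CK} ask for a subclass of the $g$-convex functions whose query complexity does not depend on curvature. They propose $h$-convexity, and note that it is lost under restriction to totally geodesic submanifolds. We show that this defect cannot be repaired (Corollary~\ref{cor:nogo}).
\item The implicit step of \cite{SJSW} is an explicit step along a ray in a larger space. Its basic inequality is thus a case of the basic inequality for Busemann functions (Proposition~\ref{prop:prox}).
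\item The Karcher mean, which is assumed as an oracle in \cite{CK}, encodes general convex finite sums (Theorem~\ref{thm:karcher}).
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
 & Functions covered & Represented by & Ambient space\\
\midrule
Shu et al.\ \cite{SJSW} & differentiable, $g$-convex & quasilinear minorants & $\M$\\
\cite{CK,GLLN} & $h$-convex only & Busemann minorants & $\M$\\
\midrule
\textbf{Thm.\ \ref{thm:main}(b)} & $1$-Lipschitz, $g$-convex & one Busemann function & Hadamard space\\
\textbf{Thm.\ \ref{thm:main}(c)} & Lipschitz, $g$-convex$^{\dagger}$ & one quasilinear function & Hadamard space\\
\textbf{Thm.\ \ref{thm:smooth}} & smooth, $g$-convex$^{\ddagger}$ & one Busemann function & Hadamard manifold\\
\bottomrule
\end{tabular}
\caption{Representations of convex functions by substitutes for linear functions. $^\dagger$On a compact convex set. $^\ddagger$With positive definite Hessian and Lipschitz constant below $1$.}
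\label{tab}
\end{table}

\subsection{Prior Arts}

The first-order complexity of $g$-convex optimization depends on curvature \cite{CB}, and tight bounds for Lipschitz functions on hyperbolic space are now known \cite{Cris,Wu}. Curvature-free rates for proximal iterations go back to Ba\v{c}\'ak \cite{Bacak}. Horospherically convex functions were introduced independently in \cite{CK} and \cite{GLLN}.

Ahmadi Kakavandi and Amini \cite{KA} built a duality theory on quasilinearization. Conjugates and subdifferentials based on Busemann functions are studied in \cite{Hirai,BCM,FGLNZ}. These works use the linear structure of the given space only.

For general metric spaces, the distance functions of one-point extensions were described by Kat\v{e}tov \cite{Kat}. Theorem~\ref{thm:main}(a) is a counterpart for nonpositive curvature. Some special cases of Theorem~\ref{thm:main} are familiar. Functions on an interval are handled by Alexandrov's planar development \cite{AKP}. The distance to a convex set becomes a Busemann function when a half-cylinder is glued to that set. Sums of Busemann functions arise on the diagonal of a product \cite{CK}. The log-norm functions of scaling problems are restrictions of the Busemann function $P\mapsto\log(v^*Pv)$ on positive definite matrices; compare \cite{Hirai}. We know of no earlier result for arbitrary convex functions.

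Our constructions use three classical ideas. Convex spacelike hypersurfaces of Minkowski space are nonpositively curved, by the Gauss equation \cite{ON}. The Lorentzian metrics that we use are of Brinkmann's type \cite{Brink}. A concave boundary can be traded for negative curvature in a thin layer, as in \cite{ABB,Kos}. What we add is a way to do this that preserves the metric of $\M$ and prescribes a given function on it.

Section~\ref{sec:prelim} fixes notation and gives the basic curvature computation. Section~\ref{sec:main} proves the representation theorems. Section~\ref{sec:opt} draws the consequences for optimization.

\section{Quasilinearization and Extensions of Hadamard Manifolds}\label{sec:prelim}

\subsection{Hadamard spaces and notation}

A function $\varphi$ on a geodesic metric space is \emph{$1$-strongly convex} if
\begin{equation}\label{eq:sc}
\varphi(\gamma(t))\le(1-t)\varphi(\gamma(0))+t\varphi(\gamma(1))-\tfrac12t(1-t)\,d^2(\gamma(0),\gamma(1))
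\end{equation}
for every geodesic $\gamma:[0,1]\to\X$. It is \emph{convex} if \eqref{eq:sc} holds without the last term. A \emph{Hadamard space} is a complete geodesic space in which every function $\frac12d^2(p,\cdot)$ is $1$-strongly convex. Throughout, $(\M,g)$ is a Hadamard manifold, with no lower bound on its curvature.

\begin{definition}[extension]
An \emph{extension} of $\M$ is a Hadamard space containing an isometric copy of $\M$. This copy is automatically closed and convex.
\end{definition}

We use four standard facts from \cite{BH}.
\begin{itemize}
\item[(F1)] A Riemannian metric of nonpositive curvature is locally CAT(0). A complete, simply connected, locally CAT(0) length space is a Hadamard space (II.1A.6, II.4.1).
\item[(F2)] Gluing two Hadamard spaces along a common closed convex subset $C$ gives a Hadamard space containing both. For points on different sides, $d(p,p')=\inf_{c\in C}\,(d(p,c)+d(c,p'))$ (II.11.1).
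\item[(F3)] An ultralimit of pointed Hadamard spaces is a Hadamard space (II.3.10). Its points are represented by sequences at bounded distance from the base points, and distances are limits along a fixed nonprincipal ultrafilter.
\item[(F4)] If $\pi$ is the projection of $p$ onto a closed convex set $C$, then $d^2(p,c)\ge d^2(p,\pi)+d^2(\pi,c)$ for all $c\in C$ (II.2.4).
\end{itemize}

Products of one-forms are symmetric, so $(\omega\,\omega')(A,A)=\omega(A)\omega'(A)$. The inner product that a metric induces on covectors is denoted by the same letter as the metric. We write $\Rm(A,A')$ for the unnormalized sectional curvature, so nonpositive curvature means $\Rm\le0$.

\subsection{Quasilinear functions}

\begin{definition}[quasilinear function]
The quasilinearized inner product \cite{BN} is
\[
\ql{xy}{zw}=\tfrac12\big(d^2(x,w)+d^2(y,z)-d^2(x,z)-d^2(y,w)\big).
\]
A function is \emph{quasilinear} if it equals $x\mapsto\ql{aa'}{ox}$ up to an additive constant, for some points $a,a',o$. Equivalently, it equals $\frac12d^2(a,\cdot)-\frac12d^2(a',\cdot)$ up to an additive constant.
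\end{definition}

For a unit-speed ray $\gamma$ starting at $o$, put
\[
B_\gamma(x)=\lim_{t\to\infty}\big(d(x,\gamma(t))-t\big)=\lim_{t\to\infty}\frac1t\ql{\gamma(t)o}{ox}.
\]
The first expression is nonincreasing in $t$. We call $B_\gamma$ plus any constant a \emph{Busemann function}. It is convex and $1$-Lipschitz. On a Hadamard manifold it is of class $C^2$, and $-\grad B_\gamma(x)$ is the initial velocity of the ray from $x$ asymptotic to $\gamma$ \cite{HI}.

\subsection{Nonpositive curvature from convexity}

For symmetric bilinear forms $H,H'$, define
\[
[H,H'](A,A')=\tfrac12\big(H(A,A)H'(A',A')+H(A',A')H'(A,A)\big)-H(A,A')H'(A,A').
\]
If $H,H'\succeq0$, then $[H,H']\ge0$ by the Cauchy--Schwarz and arithmetic--geometric mean inequalities. If $H$ has rank at most one, then $[H,H]=0$.

\begin{lemma}[Gauss equation]\label{lem:gauss}
Let $\N$ be the common zero set of smooth functions $\Phi_i$ on a semi-Riemannian manifold $(\Z,G)$, and put $H_i=\Hess^\Z\Phi_i$. Suppose that the matrix $\Gamma_{ij}=G(d\Phi_i,d\Phi_j)$ is invertible along $\N$, with inverse $\Gamma^{ij}$. Then, on vectors tangent to $\N$ and for every smooth $u$,
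\begin{align}
\Rm^\N&=\Rm^\Z+\sum_{i,j}\Gamma^{ij}[H_i,H_j],\label{eq:gauss}\\
\Hess^\N u&=\Hess^\Z u-\sum_{i,j}G(du,d\Phi_i)\,\Gamma^{ij}H_j.\label{eq:hess}
\end{align}
\end{lemma}

\begin{proof}
The gradients of the $\Phi_i$ span the normal space, which is nondegenerate. Differentiating $d\Phi_i(A')=0$ along $A$ shows that the second fundamental form is $\mathrm{II}=-\sum\Gamma^{ij}H_i\grad\Phi_j$. Substitute this into the Gauss equation \cite[Theorem 4.5]{ON} and into $\Hess^\N u=\Hess^\Z u+du\circ\mathrm{II}$.
\end{proof}

In Lorentzian signature the numbers $\Gamma^{ij}$ can be negative, and then convex constraints \emph{lower} the curvature. The simplest instance is the following product construction.

\begin{proposition}[coupled product]\label{prop:coupled}
For $i=1,2$, let $f_i$ be a smooth convex function on a manifold $(\M_i,g_i)$ of nonpositive curvature. Suppose that $|df_1|\,|df_2|<1$ on $\M_1\times\M_2$. Then $g_1+g_2-2\,df_1\,df_2$ is a Riemannian metric of nonpositive curvature.
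\end{proposition}

\begin{proof}
Put $\alpha_i=|df_i|^2$. The form is positive definite because $|2\,df_1df_2|\le\sqrt{\alpha_1\alpha_2}\,(g_1+g_2)$. It is induced by $G=g_1+g_2-2\,du_1du_2$ on the zero set of the functions $\Phi_i=f_i-u_i$ in $\M_1\times\M_2\times\R^2$. Here $\Rm^\Z\le0$, $H_i=\Hess f_i\succeq0$, and
\[
(\Gamma_{ij})=\begin{pmatrix}\alpha_1&-1\\-1&\alpha_2\end{pmatrix},\qquad
(\Gamma^{ij})=-\frac1{1-\alpha_1\alpha_2}\begin{pmatrix}\alpha_2&1\\1&\alpha_1\end{pmatrix}.
\]
So every term in \eqref{eq:gauss} is nonpositive.
\end{proof}

\section{Convex functions as quasilinear functions}\label{sec:main}

We can now state the answer to \textbf{(Q)}. No differentiability is assumed.

\begin{theorem}\label{thm:main}
Let $C$ be a nonempty closed convex subset of a Hadamard manifold $\M$.
\begin{itemize}
\item[(a)] A function $h:C\to[0,\infty)$ is the distance from a point of some extension of $\M$ if and only if $h$ is $1$-Lipschitz and $h^2/2$ is $1$-strongly convex.
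\item[(b)] A function $f:C\to\R$ is the restriction of a Busemann function of some extension of $\M$ if and only if it is convex and $1$-Lipschitz.
\item[(c)] Let $C$ be compact. A function $f:C\to\R$ is the restriction of a quasilinear function of some extension of $\M$ if and only if it is a difference of two Lipschitz convex functions.
\end{itemize}
\end{theorem}

Call $h\ge0$ \emph{admissible} if it satisfies the two conditions in (a). The proof uses two lemmas. The first reduces (a) to the case $C=\M$.

\begin{lemma}\label{lem:extend}
If $h$ is admissible on $C$, then $d(c_0,c_1)\le h(c_0)+h(c_1)$ for all $c_0,c_1\in C$. Moreover, $\bar h(x)=\min_{c\in C}(h(c)+d(c,x))$ is admissible on $\M$ and equals $h$ on $C$.
\end{lemma}

\begin{proof}
Let $c_t$ be the geodesic from $c_0$ to $c_1$, and let $\ell$ be its length. Then
\begin{equation}\label{eq:tri}
0\le h^2(c_t)\le(1-t)h^2(c_0)+t\,h^2(c_1)-t(1-t)\ell^2 .
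\end{equation}
Dividing by $t(1-t)$ and minimizing over $t$ gives $\ell\le h(c_0)+h(c_1)$.

Clearly $\bar h$ is $1$-Lipschitz and extends $h$. Fix $x_0,x_1\in\M$, and let $c_0,c_1$ attain the corresponding minima. There is a Euclidean triangle, possibly degenerate, with base $\ell$ and other sides $h(c_0),h(c_1)$. Glue the filled triangle to $\M$ along the segment from $c_0$ to $c_1$, and let $a$ be its apex. By \eqref{eq:tri}, $h(c_t)\le d(a,c_t)$. Hence $\bar h\le d(a,\cdot)$ on $\M$, with equality at $x_0$ and $x_1$. By (F2), $\frac12d^2(a,\cdot)$ is $1$-strongly convex. So $\bar h^2/2$ satisfies \eqref{eq:sc} on the geodesic from $x_0$ to $x_1$.
\end{proof}

The second lemma is the main construction. It joins each point $x$ to a new apex by a segment of length close to $h(x)$, and doubles the resulting cone along its base.

\begin{lemma}\label{lem:cone}
Let $h$ be smooth and positive on an open ball $\Omega\subset\M$, and put $\varphi=h^2/2$. Suppose that $|dh|\le1$ and $\Hess\varphi\succ g$. Suppose also that $K=\{\varphi\le c\}$ is compact and that $\varphi(o)<c$. For each $\delta\in(0,1)$ there is a Hadamard space containing $K$ isometrically, and a point $a$ in it, such that
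\[
|d(a,x)-h(x)|\le\delta\big(1+h(o)+d(o,x)\big),\qquad x\in K .
\]
\end{lemma}

\begin{proof}
On $\N=\Omega\times(-1,1)$, with coordinates $(x,s)$, put $\lambda=1-s^2$ and
\begin{equation}\label{eq:cone}
\hat g=\lambda^2(g-dh^2)+d(\lambda h)^2+\delta^2ds^2=\lambda^2g+2\,d\lambda\,d(\lambda\varphi)+\delta^2ds^2 .
\end{equation}
This form dominates $\delta^2ds^2$ and equals $\lambda^2g$ on $\ker ds$, so it is a Riemannian metric.

\textbf{Curvature.} Let $\Z=\Omega\times(0,\infty)\times\R^2$ have coordinates $(x,\lambda,w,s)$ and metric
\[
G=\lambda^2g+2\,d\lambda\,dw+\delta^2ds^2 .
\]
Then $(\N,\hat g)$ is the zero set of $\Phi_1=\lambda\varphi-w$ and $\Phi_2=\lambda+s^2-1$. The metric $G$ is a warped product over a flat base. Its warping function $\lambda$ is affine and satisfies $G(d\lambda,d\lambda)=0$ and $G(d\lambda,dw)=1$. The warped product formulas \cite[Propositions 7.35 and 7.42]{ON} therefore give $\Rm^\Z=\lambda^2\Rm^\M\le0$ and
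\[
\Hess^\Z\lambda=\Hess^\Z s=0,\qquad \Hess^\Z w=\lambda g,\qquad \Hess^\Z\varphi=\Hess\varphi-\tfrac2\lambda\,d\lambda\,d\varphi .
\]
Here tensors of $\M$ act on the $\M$-components of vectors. It follows that
\[
H_1=\lambda(\Hess\varphi-g)\succeq0,\qquad H_2=2\,ds^2,\qquad
(\Gamma_{ij})=\begin{pmatrix}-h^2(1-|dh|^2)&-1\\-1&4s^2/\delta^2\end{pmatrix}.
\]
The determinant is $-\Delta$ with $\Delta\ge1$. Thus $\Gamma^{11}=-4s^2/(\delta^2\Delta)\le0$ and $\Gamma^{12}=-1/\Delta<0$. Since $[H_2,H_2]=0$, formula \eqref{eq:gauss} gives $\Rm^\N\le0$.

\textbf{A convex domain.} Let $s_0=\sqrt{1-\delta}$ and $D=K\times[-s_0,s_0]$. By \eqref{eq:hess},
\[
\Hess^\N\varphi\succeq\Hess\varphi+\frac{2|d\varphi|^2}{\lambda\Delta}ds^2\quad\text{on }\ker d\varphi,
\qquad
\Hess^\N s=\frac{2s}{\delta^2\Delta}H_1\quad\text{on }\ker ds .
\]
Also $d\varphi\ne0$ on $\partial K$, because $c>\min\varphi$. So along each face of $D$, the defining function $u\in\{\varphi,s,-s\}$ has positive definite Hessian on $\ker du$. For large $\theta$, the function $e^{\theta u}$ is then convex near that face. Hence $D$ is locally convex in $\N$. It is also compact and contractible, so with its length metric it is a Hadamard space by (F1).

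The set $K\times\{0\}$ is the fixed set of the isometry $s\mapsto-s$, so it is convex in $D$. Its Riemannian metric is $g$, and $K$ is convex in $\M$. It is therefore an isometric copy of $K$.

\textbf{Distances.} Let $a=(o,s_0)$, where $\lambda=\delta$. By \eqref{eq:cone}, $\lambda h$ is $1$-Lipschitz on $D$, so $d(a,x)\ge h(x)-\delta h(o)$. The vertical path from $(x,0)$ to $(x,s_0)$ has length at most $h(x)+\delta$. From its end, $a$ is reached within $\{s=s_0\}$ by a path of length $\delta\,d(o,x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each part, necessity follows from Section~\ref{sec:prelim}. We prove sufficiency. Fix $o\in C$.

\textbf{Part (a).} By Lemma~\ref{lem:extend} we may assume $C=\M$, and then $\varphi=h^2/2$ has compact sublevel sets. For an integer $j\ge1$, let $c=2+\max\{\varphi(x):d(o,x)\le j\}$, and let $\Omega$ be an open ball containing $\{\varphi\le c+1\}$.

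For small $\eta>0$, Proposition~\ref{prop:smoothing} in the Appendix gives a smooth $\tilde\varphi$ that satisfies, on $\Omega$,
\[
|\tilde\varphi-\varphi|\le\eta,\qquad \Hess\tilde\varphi\succeq(1-\eta)g,\qquad |d\tilde\varphi|^2\le2\tilde\varphi+\eta .
\]
Put $\psi=(1+2\eta)\tilde\varphi+\sqrt\eta$. Then $|d\psi|^2-2\psi\le O(\eta)-2\sqrt\eta$. So for small $\eta$ we have $|d\psi|^2<2\psi$, $\Hess\psi\succ g$ and $|\psi-\varphi|\le1/j$. The set $K_j=\{x\in\Omega:\psi(x)\le c\}$ is compact and contains the ball of radius $j$ about $o$, and $\psi(o)<c$.

Apply Lemma~\ref{lem:cone} to $\sqrt{2\psi}$ with $\delta=1/j$. We obtain Hadamard spaces $D_j\supset K_j$ and points $a_j\in D_j$ with $d(a_j,x)\to h(x)$ for every $x\in\M$. By (F3), the ultralimit of $(D_j,o)$ is an extension of $\M$. Its point $a=(a_j)$ satisfies $d(a,\cdot)=h$ on $\M$.

\textbf{Part (b).} We may assume $f(o)=0$. On $C_j=\{x\in C:d(o,x)\le j\}$, consider
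\[
h_{j,R}=\sqrt{R^2+2R(1-1/j)f+d^2(o,\cdot)},\qquad R>2j .
\]
The function $h_{j,R}^2/2$ is $1$-strongly convex. The Lipschitz constant of $h_{j,R}$ is at most
\[
\frac{R(1-1/j)+j}{\sqrt{R^2-2Rj}},
\]
which is below $1$ for large $R$. Also $h_{j,R}-R\to(1-1/j)f$ uniformly on $C_j$ as $R\to\infty$. By (a), there are extensions $\X_j$ and points $a_j\in\X_j$ such that
\[
R_j:=d(a_j,o)\to\infty,\qquad d(a_j,x)-R_j\to f(x)\quad\text{for all }x\in C .
\]

Let $\gamma_j$ be the unit-speed geodesic from $o$ to $a_j$. For $t\le R_j$, the triangle inequality and \eqref{eq:sc} give
\begin{align*}
d(x,\gamma_j(t))&\ge d(x,a_j)-R_j+t,\\
d^2(x,\gamma_j(t))&\le d^2(x,o)+\frac t{R_j}\big(d^2(x,a_j)-R_j^2\big)+t^2 .
\end{align*}
In the ultralimit of $(\X_j,o)$, the $\gamma_j$ define a ray $\gamma$ with
\[
t+f(x)\le d(x,\gamma(t))\le\sqrt{t^2+2tf(x)+d^2(x,o)},\qquad x\in C .
\]
Letting $t\to\infty$ gives $B_\gamma=f$ on $C$.

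\textbf{Part (c).} Write $f=f_1-f_2$ with $f_i$ Lipschitz and convex. For large $R$, both functions $h_i=\sqrt{R^2+2f_i+d^2(o,\cdot)}$ are admissible on $C$. Realize them by points $a$ and $a'$ using (a), and glue the two extensions along $\M$. Then $f=\frac12d^2(a,\cdot)-\frac12d^2(a',\cdot)$ on $C$.
\end{proof}

\subsection{Smooth extensions with one more dimension}

The extensions in Theorem~\ref{thm:main} may be singular. This is unavoidable for nonsmooth $f$, since Busemann functions of Hadamard manifolds are $C^2$. For smooth $f$ with positive definite Hessian we can stay among manifolds.

\begin{theorem}\label{thm:smooth}
Let $f$ be a smooth function on a Hadamard manifold $\M$, with $\Hess f\succ0$ and $\sup|df|<1$. Then $\M$ is a totally geodesic hypersurface of a Hadamard manifold $\N$ that has a Busemann function $B$ with $B|_\M=f$.
\end{theorem}

The manifold $\N$ will be $\M\times\R$, with coordinates $(x,s)$. The next lemma describes the metrics we use. In this subsection, $de$ and $\Hess e$ are taken in $x$ at fixed $s$, and $e_s=\partial e/\partial s$.

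\begin{lemma}\label{lem:layer}
Let $F$ be smooth on $\M$, with $H=\Hess F\succ0$ and $\sup|dF|<1$. Let $e\ge0$ be smooth on $\M\times\R$, with $e(\cdot,0)>0$. Put $\mu=1-|dF|^2$ and $\nu=\mu s^2+e$, and let $|\cdot|_H$ be the norm that $H$ induces on covectors. Suppose that
\begin{equation}\label{eq:criterion}
\big(2e-se_s-s^2|de|-|de|_H^2\big)H+\nu\Hess e\succeq0 .
\end{equation}
Then
\begin{equation}\label{eq:layer}
\hat g=g-2s\,dF\,ds+(s^2+e)\,ds^2
\end{equation}
makes $\M\times\R$ a Hadamard manifold, in which $\M\times\{0\}$ is a totally geodesic copy of $\M$.
\end{lemma}

\begin{proof}
The vector $\partial_s+s\grad F$ is $\hat g$-orthogonal to the slices $\{s=\text{const}\}$ and has squared length $\nu>0$. Each slice carries the metric $g$, so $\hat g$ is Riemannian. With $t=F-s^2/2$,
\begin{equation}\label{eq:split}
\hat g=(g-dF^2)+dt^2+e\,ds^2 .
\end{equation}
On a $\hat g$-bounded set, $x$ and $t$ are therefore bounded, and hence so is $s$. Thus $\hat g$ is complete. Along $\{s=0\}$, the mixed coefficients of $\hat g$ vanish, and so do the $s$-derivatives of its tangential coefficients. So this slice is totally geodesic.

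It remains to bound the curvature. Put $V=s^2+e+2F$, and let $\Z=\M\times\R^2$ have the metric $G=g-2\,du\,ds+V\,ds^2$. The zero set of $\Phi=sF-u$ carries the metric \eqref{eq:layer}. In $\Z$, the field $\partial_u$ is parallel and the $\M$-slices are totally geodesic. For $X$ tangent to $\M$,
\[
\nabla_X\partial_s=-\tfrac12X(V)\,\partial_u,\qquad
\nabla_{\partial_s}\partial_s=-\tfrac12\grad_xV-\tfrac12V_s\,\partial_u .
\]
Components along $\partial_u$ affect neither $\Rm^\Z$ nor $H_\Phi=\Hess^\Z\Phi$. For $X,Y$ tangent to $\M$, these formulas give
\begin{gather*}
\Rm^\Z(X+\partial_s,Y)=\Rm^\M(X,Y)-H(Y,Y)-\tfrac12\Hess e(Y,Y),\qquad G(d\Phi,d\Phi)=-\nu,\\
H_\Phi(X,Y)=sH(X,Y),\qquad H_\Phi(X,\partial_s)=-\tfrac12de(X),\\
H_\Phi(\partial_s,\partial_s)=\kappa:=-\mu s+\tfrac12s\,g(de,dF)-\tfrac12e_s .
\end{gather*}

For a plane tangent to a slice, \eqref{eq:gauss} gives $\Rm^\N=\Rm^\M-s^2[H,H]/\nu\le0$. Every other plane has a basis $X+\partial_s,\,Y$ with $H(X,Y)=0$. For such a basis, \eqref{eq:gauss} gives
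\[
\nu\Rm^\N\le-\big(\nu+s\kappa+s^2H(X,X)-s\,de(X)\big)H(Y,Y)-\tfrac\nu2\Hess e(Y,Y)+\tfrac14de(Y)^2 .
\]
We now use the three inequalities
\begin{gather*}
\nu+s\kappa\ge e-\tfrac12se_s-\tfrac12s^2|de|,\qquad
s^2H(X,X)-s\,de(X)\ge-\tfrac14|de|_H^2,\\
de(Y)^2\le|de|_H^2\,H(Y,Y).
\end{gather*}
They show that $-2\nu\Rm^\N$ is at least the left-hand side of \eqref{eq:criterion}, evaluated at $(Y,Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Where $e=0$, the metric \eqref{eq:split} is a product and $t$ has unit gradient. We correct $t$ in a thin layer around $\M$, and solve for the $e$ that keeps the gradient of unit length. We then check \eqref{eq:criterion}.

\textbf{Step 1: profiles.} Let $\psi$ be smooth, positive on $(-\infty,1)$ and zero on $[1,\infty)$. Put
\[
\vartheta(\sigma)=\tfrac12\int_\sigma^\infty(r-\sigma)^2\psi(r)\,dr,\qquad p=-\vartheta',
\]
and normalize $\psi$ so that $\vartheta(0)=1$. On $(-\infty,1)$ we have $p>0$, $p'<0$ and $p''>0$. On $[0,1]$ we have $0\le\vartheta\le p\le|p'|$.

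For a parameter $\mu\in(0,1]$, let $E_0=2\sigma p+p^2/\mu$. Then
\begin{equation}\label{eq:E0}
2E_0-\sigma\,\partial_\sigma E_0=2(p-\sigma p')(\sigma+p/\mu).
\end{equation}
On $[0,1]$ this is at least a positive constant times $|p'|$. Choose $\sigma_0\in(0,1)$ so that both $E_0$ and \eqref{eq:E0} are bounded below by a positive constant on $[-\sigma_0,0]$. These lower bounds can be taken uniform in $\mu$.

Let $\chi$ be smooth and nondecreasing, zero exactly on $(-\infty,-\sigma_0]$, equal to $1$ on $[-\sigma_0/2,\infty)$, and convex near $-\sigma_0$. Then $\chi''/\chi$ is bounded below where $\chi>0$.

\textbf{Step 2: the metric.} Let $\delta$ be a smooth positive function on $\M$, to be chosen in Step~3. It is the thickness of the layer. Put $\sigma=s/\delta(x)$ and
\[
F=f-\delta^2,\qquad B=F-\tfrac12s^2+\delta^2\vartheta(\sigma).
\]
Then $B(\cdot,0)=f$. Introduce the abbreviations
\[
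z=\delta\,d\delta,\qquad \omega=(2\vartheta+\sigma p)\,z,\qquad \mu=1-|dF|^2,\qquad k=g(dF,\omega),\qquad P=p+\sigma(\mu-k).
\]
We have $dF=df-2z$, $d_xB=dF+\omega$ and $(\partial_s+s\grad F)B=-\delta P$. For a metric of the form \eqref{eq:layer}, it follows that
\begin{equation}\label{eq:eikonal}
|dB|_{\hat g}^2=|dF+\omega|^2+\frac{\delta^2P^2}{\mu s^2+e}.
\end{equation}

We require $\delta$ and $|d\delta|$ to be bounded by a small constant $\eta_0\le1$. Since $\sup|df|<1$, we can choose $\eta_0$ so that, for $\sigma\ge-\sigma_0$, both $|dF|$ and $|dF+\omega|$ stay below a constant $L<1$ and $|k|\le\mu/2$. In particular $P>0$ for $\sigma\ge0$.

The right-hand side of \eqref{eq:eikonal} equals $1$ when $e=\delta^2E$, where
\begin{equation}\label{eq:E}
E=\frac{P^2}{1-|dF+\omega|^2}-\mu\sigma^2
=2\sigma p+\frac{(p+\sigma k)^2+\sigma(2p+\sigma\mu)|\omega|^2}{\mu-2k-|\omega|^2}.
\end{equation}
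This is nonnegative for $\sigma\ge0$, positive at $\sigma=0$, and zero for $\sigma\ge1$. We set
\[
e=\delta^2\E,\qquad \E=\chi(\sigma)E,
\]
with $e=0$ for $\sigma\le-\sigma_0$. Then $e$ is smooth, and $|dB|_{\hat g}=1$ on $\{s\ge0\}$.

\textbf{Step 3: the curvature condition.} Outside the layer $-\sigma_0\le\sigma\le1$ we have $e=0$, and \eqref{eq:criterion} is trivial. Fix a compact set $K\subset\M$. In this step, $c$ and $C$ denote positive constants that may depend on $K$ but not on $\delta$, and the same holds for the constants in $O(\cdot)$. Suppose that at a point $x\in K$, the function $\delta$ and its first three covariant derivatives are bounded by $\eta$. For small $\eta$ we have $H\succeq\frac12\Hess f\succeq cg$ at $x$.

Regard $\E$ as a smooth function of the independent variables $(x,z,\sigma)$, and put $W=(\chi+\chi')|p'|$. We claim that, in the layer and for small $z$:
\begin{itemize}
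\item[(i)] $\E\ge0$ and $2\E-\sigma\E_\sigma\ge cW$;
\item[(ii)] $\E$ and its partial derivatives of order at most two, except $\E_{\sigma\sigma}$, are $O(W)$;
\item[(iii)] $\E_{\sigma\sigma}\ge-CW$.
\end{itemize}
By \eqref{eq:E}, $E-E_0$ is a quadratic form in $(p,\vartheta)$, whose coefficients are smooth in $(x,z,\sigma)$ and vanish at $z=0$.

First let $\sigma\in[0,1]$, so that $W=|p'|$. Each term in a derivative of order at most two of $p^2/\mu$ or of $E-E_0$ contains a factor $\vartheta$, $p$ or $p'$, and so is $O(W)$. The remaining term $2\sigma p$ and its first derivative are $O(W)$, and $(2\sigma p)''\ge4p'$. This proves (ii) and (iii). The contribution of $E-E_0$ to $2\E-\sigma\E_\sigma$ is $O(|z|W)$, so (i) follows from \eqref{eq:E0}.

Next let $\sigma\in[-\sigma_0,0]$, where $W$ is comparable to $\chi+\chi'$. For small $z$ we have $E\ge c$ and $2E-\sigma E_\sigma\ge c$. Since $|\sigma|\ge\sigma_0/2$ wherever $\chi'\ne0$,
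\[
2\E-\sigma\E_\sigma=\chi\,(2E-\sigma E_\sigma)+|\sigma|\chi'E\ge cW .
\]
This is (i). Claim (ii) is clear, and (iii) follows from $\chi''\ge-C\chi$.

At fixed $s$ we have $d\sigma=O(\eta/\delta)$ and $\Hess\sigma=O(\eta^2/\delta^2)$, where we used $\eta/\delta\ge1$. The first two derivatives of $z$ are bounded. By the chain rule and (i)--(iii),
\[
2e-se_s\ge c\,\delta^2W,\qquad |de|\le C\eta\delta W,\qquad \Hess e\succeq-C\eta^2W g .
\]
In the layer we also have $s^2\le\delta^2$ and $\nu\le C\delta^2$. So the left-hand side of \eqref{eq:criterion} is at least $(c-C\eta^2)\,\delta^2Wg$. It is nonnegative once $\eta$ is below a threshold that depends only on $K$.

Exhausting $\M$ by compact sets, we obtain a continuous positive function $\eta(x)\le\eta_0$ such that it suffices to have $|\nabla^i\delta(x)|\le\eta(x)$ for $0\le i\le3$. Such a $\delta$ exists. Take $\delta=\sum_jc_j\rho_j$, where $(\rho_j)$ is a locally finite partition of unity with compact supports and the $c_j>0$ are small enough. Lemma~\ref{lem:layer} now provides the Hadamard manifold $\N$.

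\textbf{Step 4: $B$ is a Busemann function on $\{s\ge0\}$.} On this half-space $B$ has unit gradient, so the integral curves of $-\grad B$ are unit-speed geodesics. Along them,
\[
\dot s=\frac{\delta P}{\nu}=\frac{1-|dF+\omega|^2}{\delta P}>0 .
\]
Where $0\le\sigma\le1$, we have $s\le1$ and $\dot s$ is bounded below by a positive constant. So each curve reaches the region $\sigma\ge1$. There $e=0$ and $B=t$. By \eqref{eq:split}, the curve then continues forever with $x$ constant and $t$ decreasing at unit speed.

Consider two such curves, eventually lying over $x$ and $x'$. For $t$ negative enough, their points at level $t$ are joined within that level by a path of length at most $d(x,x')$. Hence all these rays are asymptotic. So $B$ has the same gradient as a Busemann function on the connected set $\{s\ge0\}$, and the two differ by a constant there. Since $B(\cdot,0)=f$, the proof is complete.
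\end{proof}

\begin{remark}
No lower curvature bound can be imposed on $\N$. If its curvature is at least $-\Lambda^2$, then Hessian comparison gives $\Hess B\preceq\Lambda\hat g$, and so $\Hess f\preceq\Lambda g$. A lower curvature bound for the ambient manifold thus acts as a smoothness assumption on the objective.
\end{remark}

\section{Consequences for Optimization}\label{sec:opt}

\subsection{Classes of convex functions that are stable under restriction}

Euclidean convexity includes the linear functions and survives restriction to affine subspaces. On Hadamard manifolds, these two properties are incompatible with curvature-free polynomial complexity.

\begin{corollary}\label{cor:nogo}
Assign to each Hadamard manifold a class of functions. Suppose that these classes contain all positive multiples of Busemann functions and are stable under restriction to complete totally geodesic hypersurfaces. Then they contain every smooth Lipschitz function with positive definite Hessian.

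In particular, consider their $1$-Lipschitz members that have a minimizer within distance $1$ of a given point. No deterministic first-order method minimizes these to accuracy $\varepsilon$ with a number of queries that is polynomial in $1/\varepsilon$ and independent of curvature.
\end{corollary}

\begin{proof}
The first statement is Theorem~\ref{thm:smooth}, applied to a small multiple of the function.

For the second we use \cite[Theorem 7]{CB}, in the hyperbolic plane of curvature $-1$. For large $r$ and every deterministic first-order method, it gives a smooth, convex, $1$-Lipschitz $f$ with a minimizer within distance $r$ of $o$, such that the first $\Omega(r/\log r)$ iterates have error $\Omega(r/\log^2r)$.

Add to $f$ the known function $r^{-1}\sqrt{1+d^2(o,\cdot)}$. An oracle for the sum can be simulated by an oracle for $f$. The sum has positive definite Hessian and is $2$-Lipschitz. Its minimizer is within distance $r$ of $o$, and errors decrease by at most $2$. So the lower bound holds within the class. After rescaling the metric and the function, an accuracy $\varepsilon$ of order $\log^{-2}r$ requires $\Omega(r/\log r)$ queries.
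\end{proof}

\subsection{The proximal operator}

The method of \cite{SJSW} iterates the implicit step
\[
y=\arg\min_w\Big\{f(w)+\frac1{2\eta}d^2(x,w)\Big\}.
\]
In a suitable extension, this is an explicit step of length $\eta$.

\begin{proposition}\label{prop:prox}
Let $f$ be convex on $\M$, with Lipschitz constant below $1$. There is a Hadamard space containing $\M\times[0,\infty)$, with a Busemann function $B$ that equals $f$ on $\M\times\{0\}$, for which the following holds. Let $y$ be the proximal point of $x$ with step $\eta$, and put $\tau=\sqrt{\eta^2-d^2(x,y)}$. Then the ray from $(x,\tau)$ along which $B$ decreases at unit rate passes through $y$ at time $\eta$.
\end{proposition}

\begin{proof}
Glue $\M\times[0,\infty)$ along $\M$ to the extension of Theorem~\ref{thm:main}(b). By (F2), and because the limit defining $B$ is an infimum,
\begin{equation}\label{eq:lift}
B(x,\tau)=\inf_{w\in\M}\Big\{f(w)+\sqrt{d^2(x,w)+\tau^2}\Big\}.
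\end{equation}
The vector $\Exp_y^{-1}(x)/\eta$ is a subgradient of $f$ at $y$. So $d(x,y)<\eta$ and $\tau>0$. The smooth convex functions $\sqrt{d^2(x,\cdot)+\tau^2}$ and $d^2(x,\cdot)/(2\eta)$ have the same gradient at $y$. Hence $y$ attains the infimum in \eqref{eq:lift}, and $B(x,\tau)=B(y)+\eta$. Since $(x,\tau)$ is at distance $\eta$ from $y$, the claim follows.
\end{proof}

\begin{remark}
Let $y$ be reached from $p$ by such a step. Applying \eqref{eq:sc} along the ray, and letting the far endpoint tend to infinity, gives
\[
d^2(w,y)\le d^2(w,p)+2\eta\big(B(w)-B(p)\big)+\eta^2 .
\]
This is the horospherical law of cosines used in \cite{CK}. For $p=(x,\tau)$ and $w\in\M$, it becomes $\eta\,(f(y)-f(w))\le\ql{xy}{yw}$, which is the inequality telescoped in \cite{SJSW}.
\end{remark}

\subsection{Finite sums and Karcher means}

The Karcher mean of $a_1,\dots,a_m$ is the minimizer of $\sum_id^2(a_i,\cdot)$. It is often viewed as the simplest $g$-convex problem. Without a curvature bound it is a general one.

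\begin{theorem}\label{thm:karcher}
Let $m\ge3$ and $\bar f=\frac1m\sum_{i=1}^mf_i$.
\begin{itemize}
\item[(a)] Let the $f_i$ be Lipschitz and $1$-strongly convex on a compact convex set $C\subset\M$. There are points $a_1,\dots,a_m$ in a Hadamard space containing $C$ such that each $\frac12d^2(a_i,\cdot)-f_i$ is constant on $C$, and the Karcher mean of the $a_i$ is the minimizer of $\bar f$ on $C$.
\item[(b)] For $D,\varepsilon>0$ there are a Hadamard surface $(\Sigma,g_\Sigma)$, points $y_i\in\Sigma$, and smooth functions $q_i$ on $\Sigma$ with disjoint supports, all depending only on $m,D,\varepsilon$, with the following property. Let the $f_i$ be smooth, convex and $\frac1{10}$-Lipschitz on $\M$, and let $\bar f$ have a minimizer $x^*$ with $d(o,x^*)\le D$. Then
\begin{equation}\label{eq:karcher}
\hat g=g+g_\Sigma-2\sum_idf_i\,dq_i
\end{equation}
makes $\M\times\Sigma$ a Hadamard manifold, and the Karcher mean $(\bar x,\bar y)$ of the points $a_i=(o,y_i)$ satisfies $\bar f(\bar x)-\bar f(x^*)\le\varepsilon$.
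\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Part (a).} Put $h_i=\sqrt{R^2+2f_i}$. For large $R$, each $h_i$ is admissible and $\frac12$-Lipschitz, and $h_j\ge\frac23h_i>0$ for all $i,j$. Realize $h_i$ by a point $a_i\in\X_i$ using Theorem~\ref{thm:main}(a), and glue the spaces $\X_i$ along $C$.

Let $p\in\X_i$ have projection $\pi$ on $C$, and suppose that $\rho=d(p,\pi)>0$. Then $d(p,a_i)\ge|h_i(\pi)-\rho|$. For $j\ne i$, (F2) and (F4) give
\[
d(p,a_j)\ge h_j(\pi)+\min_{r\ge0}\Big(\sqrt{\rho^2+r^2}-\frac r2\Big)=h_j(\pi)+\frac{\sqrt3}2\rho .
\]
Since $m\ge3$, it follows that
\[
\sum_jd^2(p,a_j)-\sum_jd^2(\pi,a_j)\ge2\rho\Big(\frac{\sqrt3}2\cdot\frac43-1\Big)h_i(\pi)>0 .
\]
So the Karcher mean lies in $C$. There its objective is $2m\bar f$ plus a constant.

\textbf{Part (b).} Put $\delta=\varepsilon/4$ and $T=\max\{4D^2/\varepsilon,\,D+2\delta\}$. In the hyperbolic plane, choose disjoint closed half-planes $S_1,\dots,S_m$ and a point $c$ outside them. Let $\Sigma$ be this plane, rescaled so that $d(c,S_i)\le\delta$ for all $i$.

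Let $r_i$ be the distance to $\Sigma\setminus S_i$. It is convex, and smooth in the interior of $S_i$. Let $\theta$ be smooth and convex, with $\theta(r)=0$ for $r\le\delta/2$ and $\theta(r)=r-\delta$ for $r\ge2\delta$. Then $q_i=\theta\circ r_i$ is smooth, convex, nonnegative and $1$-Lipschitz, and is supported in $S_i$. Let $\gamma_i$ be the unit-speed ray entering $S_i$ perpendicularly at the point nearest to $c$. Put $y_i=\gamma_i(T+\delta)$, so that $q_i(y_i)=T$.

Locally, \eqref{eq:karcher} is a coupled product, so it has nonpositive curvature by Proposition~\ref{prop:coupled}. It is complete because $\hat g\succeq\frac9{10}(g+g_\Sigma)$. We may assume that $f_i(o)=0$ for all $i$.

To bound distances from below, let $u_i=f_i-q_i+\frac9{10}\sum_{j\ne i}q_j$. Over $S_i$,
\begin{equation}\label{eq:branch}
\hat g=(g-df_i^2)+(g_\Sigma-dq_i^2)+du_i^2\succeq du_i^2 .
\end{equation}
Elsewhere, $du_i^2\preceq\frac{82}{100}(g+g_\Sigma)\preceq\hat g$. So $u_i$ is $1$-Lipschitz for $\hat g$, and $u_i(a_i)=-T$. Since $\frac9{10}(m-1)\ge1$, averaging over $i$ gives
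\begin{equation}\label{eq:lower}
\Big(\frac1m\sum_id^2\big(a_i,(x,y)\big)\Big)^{1/2}\ge\frac1m\sum_id\big(a_i,(x,y)\big)\ge T+\bar f(x).
\end{equation}

To bound distances from above, join $(x^*,c)$ to $a_i$ in two stages. First move within $\{x^*\}\times\Sigma$ to $(x^*,\gamma_i(2\delta))$, along a path of length at most $3\delta$. Then move within $\M\times\gamma_i([2\delta,\infty))$, letting $x$ follow the geodesic from $x^*$ to $o$ while $u_i$ decreases linearly by
\[
\ell_i=T+f_i(x^*)-\delta .
\]
This is possible because $\ell_i\ge D/10$, so $q_i=f_i-u_i$ does not decrease. By \eqref{eq:branch}, the second stage has length at most $\sqrt{\ell_i^2+D^2}$.

The numbers $\ell_i$ have mean $\bar\ell=T+\bar f(x^*)-\delta\ge T/2$ and variance at most $D^2/100$. Hence
\[
\Big(\frac1m\sum_id^2\big(a_i,(x^*,c)\big)\Big)^{1/2}\le3\delta+\sqrt{\bar\ell^{\,2}+2D^2}\le T+\bar f(x^*)+2\delta+\frac{2D^2}T .
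\]
The left-hand side does not increase when $(x^*,c)$ is replaced by $(\bar x,\bar y)$. Comparing with \eqref{eq:lower} gives $\bar f(\bar x)-\bar f(x^*)\le\varepsilon$.
\end{proof}

\begin{remark}
Evaluating \eqref{eq:karcher} at a point requires at most one gradient of one component $f_i$. So a method that computes Karcher means by evaluating the metric tensor yields a first-order method for smooth Lipschitz convex finite sums, with no more queries. Lower bounds for the latter problem transfer to the former. This reduction counts evaluations of the metric, not calls to its exponential map.
\end{remark}

\section{Conclusion}

We have determined which functions on a Hadamard manifold are restrictions of distance functions, of Busemann functions and, on compact convex sets, of quasilinear functions. The shortage of linear functions seen in Example~\ref{ex:line} disappears when the space is enlarged. For smooth objectives as in Theorem~\ref{thm:smooth}, one extra dimension is enough.

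The extension depends on the objective, so these theorems do not give faster algorithms. They identify problems that look different, and they limit what a curvature-free theory can achieve.

Two questions remain open. Our proofs use the Gauss equation, and we do not know whether Theorem~\ref{thm:main} holds when $\M$ is replaced by an arbitrary Hadamard space. We have also not proved an exact smooth version of parts (a) and (c) of that theorem.

\appendix
\section{A Known Fact}

The following is a form of the Riemannian convolution of Greene and Wu \cite{GW}. We include the proof because we need its three estimates simultaneously.

\begin{proposition}\label{prop:smoothing}
Let $h$ be admissible on $\M$, let $\varphi=h^2/2$, and let $\Omega$ be an open ball. For every $\eta>0$ there is a smooth $\tilde\varphi$ such that, on $\Omega$,
\[
|\tilde\varphi-\varphi|\le\eta,\qquad \Hess\tilde\varphi\succeq(1-\eta)g,\qquad |d\tilde\varphi|^2\le2\tilde\varphi+\eta .
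\]
\end{proposition}

\begin{proof}
Let $\varrho$ be a smooth radial probability density supported in the unit ball, and put
\[
\varphi_\epsilon(x)=\int_{T_x\M}\varphi(\Exp_x(\epsilon v))\,\varrho(v)\,dv .
\]
The substitution $y=\Exp_x(\epsilon v)$ shows that $\varphi_\epsilon$ is smooth. On $\Omega$ we have $\varphi_\epsilon=\varphi+O(\epsilon)$.

Let $\gamma$ be a unit-speed geodesic in $\Omega$. Then $\varphi_\epsilon\circ\gamma$ is an average of functions $\varphi\circ c$, where $c(t)=\Exp_{\gamma(t)}(\epsilon v(t))$ and $v$ is parallel along $\gamma$ with $|v|\le1$. By compactness, $c$ has speed $1+O(\epsilon)$ and acceleration $O(\epsilon)$, uniformly in $\gamma$ and $v$.

If $\xi$ is a subgradient of $\varphi$ at $y=c(t_0)$, then
\[
\varphi(c(t))\ge\varphi(y)+\langle\xi,\Exp_y^{-1}c(t)\rangle_y+\tfrac12d^2(y,c(t)),
\]
with equality at $t_0$. The right-hand side is smooth, and its second derivative at $t_0$ is $1+O(\epsilon)$. Since $t_0$ is arbitrary, $\varphi\circ c$ is $(1-O(\epsilon))$-strongly convex. Hence $\Hess\varphi_\epsilon\succeq(1-O(\epsilon))g$.

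Finally, $\varphi$ is $(h(x)+2\epsilon)$-Lipschitz on the ball of radius $2\epsilon$ about $x$. So $|d\varphi_\epsilon|\le h+O(\epsilon)$, and $|d\varphi_\epsilon|^2\le2\varphi_\epsilon+O(\epsilon)$. Take $\tilde\varphi=\varphi_\epsilon$ with $\epsilon$ small.
\end{proof}

\end{document}
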